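# On Completeness of Propositional Dynamic Logic for Concurrent Recursive Programs of Bounded Scope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operational propositional dynamic logic (OPDL) extends PDL with programs whose traces come from an operational semantics. Acclavio, Montesi and Peressotti state that the axioms of PDL and one unfolding axiom are complete for every finitely branching semantics. We show that this fails already for a program with one stack.

We then prove completeness for a class of infinite-state concurrent programs. They consist of a fixed number of recursive threads with finite shared state and visible calls and returns. Their scope is bounded: a stack symbol survives a fixed number of interruptions of its thread. Tests may contain modalities. The axiomatization adds to PDL two schemes, inclusion and descent, with decidable side conditions on sets of traces. With two threads, descent cannot be omitted. Validity is decidable, and it is not elementary when the parameters are part of the input.

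## 1 Introduction

In propositional dynamic logic, the formula $[\alpha]\phi$ says that $\phi$ holds after every execution of the program $\alpha$. Classically, programs are regular expressions. In OPDL [1] they are the states of an operational semantics, which brings recursion and interleaving within reach. The adequacy theorem of [1, Section 4.1] asserts that PDL, extended with an axiom unfolding one transition, is complete for every finitely branching semantics.

*Completeness beyond finite-state programs.* That assertion is false (Proposition 5), and no effective axiomatization exists in such generality. Validity is $\Pi^1_1$-complete for PDL with the single additional program $\{a^nba^n\mid n\ge0\}$ [6]. The problem is therefore to find infinite-state concurrent programs for which completeness can be obtained.

Complete axiomatizations are known for regular programs [9] and finite automata [8]. For recursive procedures, Leivant [12] proves completeness for termination assertions. For general operational semantics, Zhang [18] proves completeness under additional conditions.

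The closest decidability result is that of Löding, Lutz and Serre [13] for visibly pushdown programs, that is, for one recursive thread. Bruse and Lange [3] enrich the formulas while keeping one stack, and Harel and Raz [7] treat certain deterministic stack machines. For several threads, Göller and Nowotka [4] show that satisfiability is $\Sigma^1_1$-complete with two visible stacks, even if runs have only two phases, each popping from one stack. Trace inclusion is decidable for their programs, so decidable inclusion does not by itself yield an axiomatization.

*Contributions and outline.* We use the bounded-scope discipline of La Torre, Napoli and Parlato [11], which generalises bounded context switching [14]. It bounds neither the recursion depth nor the total number of context switches, and it allows trace sets that are not context-free. Section 2 defines OPDL for $m$ threads and scope $k$. The case $m=1$ is the logic of [13].

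Section 3 gives the axioms and states the main result, Theorem 9: for all $m$ and $k$, the axiomatization is sound and complete, and validity is decidable. Derivations are finite, and they may use auxiliary programs with the same $m$ and $k$. Section 4 contains the proof. Section 5 discusses the programs covered, and proves the independence of descent and the lower bound. We do not consider the cut-elimination results of [1].

## 2 Preliminary notions on programs of bounded scope

Fix $m,k\ge1$. An **alphabet** is a finite set of letters, each of which is internal, a call of one of the threads $1,\dots,m$, or a return of one of them.

### 2.1 Systems and their languages

**Definition 1.** A **store** over a finite set $\Gamma$ consists of an **active** thread $i$ and **segments** $w_{l,j}\in\Gamma^*$, for $1\le l\le m$ and $0\le j\le k$, with $w_{l,0}$ empty for $l\ne i$. The **stack** of thread $l$ is $w_{l,k}\cdots w_{l,0}$, with its top on the right. An **interruption** in favour of $l\neq i$ discards $w_{i,k}$, moves each other segment $w_{i,j}$ to position $j+1$, leaves $w_{i,0}$ empty, and makes $l$ active.

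A **system** has finitely many states, an initial state, a set of final states, and transitions of three forms:

- $(q,a,q')$ for internal $a$, which leaves the store unchanged;
- $(q,c,g,q')$ for a call $c$ of thread $l$, which appends $g$ to $w_{l,0}$;
- $(q,r,g,q')$ for a return $r$ of thread $l$, which pops $g$ from the stack of $l$ or, if $g=\bot$, requires that stack to be empty.

A call or return of an inactive thread first causes an interruption in favour of that thread. A **configuration** is a state with a store. The initial configuration has the initial state, empty stacks and active thread 1. A language is **scoped** if some system accepts it, by final state, from the initial configuration.

An *ordinary* multi-stack automaton is defined in the same way, except that it never discards symbols. A word is **$k$-bounded** if each thread is interrupted at most $k$ times between any of its calls and the matching return.

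**Theorem 2** ([11]). Given an ordinary multi-stack automaton and $k$, one can compute a deterministic one accepting the same $k$-bounded words, and decide whether it accepts some $k$-bounded word.

**Lemma 3.** The following hold effectively.

1. Regular languages are scoped, and so is the language accepted from any configuration of a system. Scoped languages are closed under union, intersection, concatenation and star.
2. Every scoped language is accepted by a deterministic system that never blocks. Emptiness and inclusion of scoped languages are decidable.

*Proof.* (1) Regular languages and unions are immediate. Products give intersections, because the lengths of the segments depend only on the word read. For the other claims it suffices to simulate a system from a configuration $\kappa$ on top of an arbitrary store. The usual constructions for finite automata then apply.

The simulator keeps what remains of the store of $\kappa$ in its state, and applies interruptions to it there. It also keeps one bit per thread, initially 0. A call pushes the simulated symbol together with the bit, and sets the bit to 1. A return with bit 1 and a nonempty real stack uses the popped symbol and restores the saved bit. Any other return ignores what it reads on the real stack and is served from the remainder of $\kappa$. This is correct because symbols lying below the simulator's own are discarded no later than its own.

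(2) Let $\tilde u$ result from $u$ by renaming each return that finds an empty stack into a new internal copy of that letter. The matched pairs of $\tilde u$ are exactly the push–pop pairs of a system reading $u$. Renaming does not increase the number of interruptions between them, so $\tilde u$ is $k$-bounded.

If $L$ is scoped, an ordinary automaton accepts exactly $\{\tilde u\mid u\in L\}$. It marks the first symbol of each segment and remembers which segments are nonempty. Theorem 2 now decides emptiness. A system can simulate the determinised automaton on $\tilde u$ while reading $u$, since it sees which returns are renamed and discarded symbols are never popped. Adding a sink prevents blocking. Complementation and inclusion follow. ∎

### 2.2 Formulas and models

**Definition 4.** Fix an alphabet $\mathbb L$ of **labels**. Formulas and programs are generated by
$$\phi::=p\mid\bot\mid\phi\Rightarrow\phi\mid[\alpha]\phi,\qquad
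\alpha::=\epsilon\mid\varnothing\mid a\mid\phi?\mid X\mid\alpha;\alpha\mid\alpha\oplus\alpha\mid\alpha^* .$$
Here $p$ is an atom and $a\in\mathbb L$. The program $X$ is a configuration of a system whose letters are labels and tests of previously constructed formulas. Tests are internal letters. The other connectives and $\langle\alpha\rangle$ are defined as usual.

The set $\mathsf{Tr}(X)$ of **traces** of $X$ is the language accepted from $X$. It extends to all programs by reading them as regular expressions. A **model** interprets atoms by sets of worlds and labels by relations. A test $\phi?$ denotes the identity on the worlds satisfying $\phi$. A trace denotes the composition of its letters, and a program denotes the union of its traces. We write $\vDash\phi$ if $\phi$ holds at every world of every model.

Configurations and their transitions form a finitely branching operational semantics. Unlike [1], we allow modalities in tests. By Lemma 3, every $\mathsf{Tr}(\alpha)$ is scoped.

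We handle tests by the guarded strings of Kleene algebra with tests [10]. Let $\Phi$ be a finite set of atoms and box formulas. A **type** is a subset $t\subseteq\Phi$, used as a truth assignment for Boolean combinations of $\Phi$. The formula $\hat t$ is the conjunction of the members of $t$ and the negations of the other members of $\Phi$.

Let $\Delta=\mathbb L\times2^\Phi$, where $(a,t)$ is a letter of the same kind as $a$. Suppose that the tests of $\alpha$ are Boolean combinations of $\Phi$. We define $\mathsf G(t_0,\alpha)$ as the set of words $(a_1,t_1)\cdots(a_n,t_n)$ such that some trace of $\alpha$ has the labels $a_1,\dots,a_n$, and $t_j$ satisfies each of its tests that is preceded by exactly $j$ labels. This language is scoped: a system stores the current type and absorbs the test transitions that this type enables.

## 3 Axioms for programs of bounded scope

### 3.1 Unfolding is not enough

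By PDL we mean the propositional tautologies and the schemes
$$[\alpha](\phi\Rightarrow\psi)\Rightarrow([\alpha]\phi\Rightarrow[\alpha]\psi),\qquad[\varnothing]\phi,\qquad[\epsilon]\phi\Leftrightarrow\phi,\qquad[\psi?]\phi\Leftrightarrow(\psi\Rightarrow\phi),$$
$$[\alpha\oplus\beta]\phi\Leftrightarrow[\alpha]\phi\wedge[\beta]\phi,\qquad[\alpha;\beta]\phi\Leftrightarrow[\alpha][\beta]\phi,\qquad[\alpha^*]\phi\Leftrightarrow\phi\wedge[\alpha][\alpha^*]\phi .$$
The rules are modus ponens, necessitation, and loop invariance (from $\phi\Rightarrow[\alpha]\phi$ infer $\phi\Rightarrow[\alpha^*]\phi$).

The calculus of [1] adds the unfolding axiom $[X]\phi\Leftrightarrow\bigwedge_{X\xrightarrow{\beta}Y}[\beta][Y]\phi$, read for $X$ other than the terminated program $\epsilon$. Its models are required to satisfy the corresponding equations between relations.

**Proposition 5.** Consider the semantics with transitions $X_n\xrightarrow{a}X_{n+1}$ and $X_n\xrightarrow{b}\epsilon$, for $n\in\mathbb N$. The formula $[X_0]p\Rightarrow[a^*][b]p$ holds under every solution of the equations, but is not derivable from PDL and unfolding.

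*Proof.* In any solution, $X_0$ contains $a^n;b$ for all $n$. A derivation unfolds only the $X_n$ with $n<N$, for some $N$. Interpret $X_n$ as empty for $n\ge N$, and by its equation for $n<N$. Every step of the derivation is sound for this interpretation. Now take a single path labelled $a^Nb$, with $p$ false everywhere. At its first world $[X_0]p$ holds and $[a^*][b]p$ fails. ∎

The $X_n$ are configurations of a one-thread system in which $a$ is a call.

### 3.2 Inclusion and descent

An **exit** of thread $i$ is a word which, once its internal letters are deleted, is a well-bracketed word of calls and returns of $i$ followed by one return of $i$. A pair of programs $(\alpha,\delta)$ is **descending** if $\mathsf{Tr}(\delta)$ is empty, or if for some thread $i$:

- every trace of $\delta$ is an exit of $i$, and
- every trace of $\alpha$, read from empty stacks, leaves the stack of $i$ nonempty.

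**Definition 6.** We write $\vdash\phi$ if $\phi$ is derivable in PDL extended with the following schemes.

**Inclusion.** $[\alpha]\phi\Rightarrow[\beta]\phi$, provided that $\mathsf G(t,\beta)\subseteq\mathsf G(t,\alpha)$ for all types $t$.

**Descent.**
$$\bigwedge_{j=1}^n[\alpha_j]\langle\delta_j\rangle\top\ \Rightarrow\ [\alpha_1\oplus\dots\oplus\alpha_n]\bot,$$
provided that each $(\alpha_j,\delta_j)$ is descending and $\mathsf{Tr}(\alpha_j;\delta_j)\subseteq\mathsf{Tr}(\alpha_1\oplus\dots\oplus\alpha_n)$.

In inclusion, $\Phi$ is any set over which the tests of both programs are Boolean combinations. The condition does not depend on this choice. Neither side condition refers to models, and both are decidable by Lemma 3. Inclusion subsumes unfolding, with an additional conjunct $\phi$ for final configurations. Descent is a propositional relative of Harel's convergence rule [5], with the size of the store as the variant.

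**Lemma 7.** If $\vdash\phi$, then $\vDash\phi$.

*Proof.* The soundness of PDL is standard. For inclusion, label each world of a path with its true type. The path is an execution of $\alpha$ exactly when the resulting word belongs to $\mathsf G(t,\alpha)$, where $t$ is the first type.

For descent, suppose that the antecedent holds at a world from which some trace of some $\alpha_j$ can be executed. Choose such a trace $u$ leaving the fewest symbols in the store. The antecedent gives $v\in\mathsf{Tr}(\delta_j)$ such that $uv$ can be executed. Then $uv$ is a trace of some $\alpha_{j'}$ and leaves fewer symbols, a contradiction. ∎

**Example 8.** Let $c_i,r_i$ be a call and a return of thread $i$. Let $\alpha$ have the traces $c_2^nc_1^hr_2^n$ and $\beta$ the traces $c_2^nc_1^hr_2^nr_1^h$, for $n,h\ge1$. Both sets are scoped, and the second is not context-free. Writing $\mathbb L$ also for the choice of all labels, consider
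$$[\mathbb L^*](p\Rightarrow\langle r_1\rangle p)\wedge\langle\alpha\rangle p\ \Rightarrow\ \langle\beta\rangle p.\tag{1}$$
Let $\alpha_1$ and $\alpha_2$ have the traces $c_2^nc_1^hr_2^n\,p?\,(r_1\,p?)^j$ with $j<h$ and $j=h$, respectively. Put $\delta_1=r_1;p?$ and $\delta_2=\varnothing$. By inclusion, the first conjunct of (1) gives $[\alpha_1]\langle\delta_1\rangle\top$, and $[\beta]\neg p$ gives $[\alpha_2]\bot$. Descent then gives $[\alpha_1]\bot$, hence $[\alpha]\neg p$. This derives (1).

**Theorem 9.** Let $m,k\geq1$, and let $\phi$ be a formula as in Definition 4. Then $\vdash\phi$ if and only if $\vDash\phi$. Moreover, validity is decidable, uniformly in $\mathbb L$, $m$ and $k$.

## 4 Completeness and decidability

The proof has four steps.

- A deterministic system, the monitor, detects violations of box formulas along a path.
- Stores are abstracted into finitely many views.
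- A finite table over views selects a set of paths, which forms a countermodel if the table is good.
- If a formula is not derivable, derivability itself defines a good table.

Building a model from consistency follows Kozen and Parikh [9]. Summarising a stack by a set of possible returns comes from pushdown games [15, 17], and nested summaries for several stacks appear in [16].

### 4.1 Witnesses and the monitor

Fix a formula $\phi_0$. Let $\mathsf{Sub}$ be the finite set of its subformulas, including those inside tests and systems. For each $d=[\alpha]\psi\in\mathsf{Sub}$, choose a system $A_d$ accepting $\mathsf{Tr}(\alpha)$ and using the tests of $\alpha$. For a state $s$ of $A_d$, put $d_s=d$ if $s$ is initial. Otherwise put $d_s=[X]\psi$, where $X$ is the configuration with state $s$ and empty stacks. Let $\Phi$ consist of the atoms in $\mathsf{Sub}$ and all the $d_s$.

We use a scoped language $L\subseteq\Delta^*$ as a program, by reading each letter $(a,t)$ as $a;\hat t?$. Inclusion and PDL give:

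**(F1)** $\vdash[K\cup L]\phi\Leftrightarrow[K]\phi\wedge[L]\phi$ and $\vdash[KL]\phi\Leftrightarrow[K][L]\phi$. If $K\subseteq L$, then $\vdash[L]\phi\Rightarrow[K]\phi$. The empty language and the language of the empty word behave as $\varnothing$ and $\epsilon$.

**(F2)** If $t'$ is the last type of $tv$ for every $v\in L$, then $\vdash\hat t\Rightarrow[L]\hat t'$.

Define a system $A$ over $\Delta$ whose set $P$ of states consists of the triples $z=(d,s,t)$. We call $t$ the type of $z$. On a letter $(a,t')$, the system simulates test transitions of $A_d$ satisfied by $t$, then an $a$-transition, and records $t'$. For $d=[\alpha]\psi$, the state $z$ is final if $t$ falsifies $\psi$ and tests satisfied by $t$ lead from $s$ to a final state of $A_d$.

Let $W_z$ be the language accepted from $z$ with empty stacks. If $d_s=[\gamma]\psi$, the programs $\hat t?;\gamma;(\neg\psi)?$ and $\hat t?;W_z$ have the same guarded words. Hence:

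**(F3)** $\vdash\hat t\Rightarrow(d_s\Leftrightarrow[W_z]\bot)$.

We call $z$ **open** if $d_s\notin t$.

Fix a type $t_0$ falsifying $\phi_0$. The type of $u\in\Delta^*$ is the last type of $t_0u$. Let $\mathsf{Bad}$ consist of the words $uv$ such that $v\in W_z$ for some non-open $z$ having the type of $u$. This language is scoped, and (F1)–(F3) give
$$\vdash\hat t_0\Rightarrow[\mathsf{Bad}]\bot.\tag{2}$$

The **monitor** $M$ is a deterministic, non-blocking system accepting $\mathsf{Bad}$, with set of states $Q$. We arrange that every state has a type: $t_0$ for the initial state, and $t$ for the target of any transition on $(a,t)$. We write $\kappa_u$ for the configuration of $M$ after reading $u$.

Let $N$ be the product of $M$ and $A$, accepting when $A$ does. Its stack alphabet is $\Gamma=\Gamma_M\times(\Gamma_A\cup\{\bot\})$, and $A$ reads $\bot$ when a symbol $(g,\bot)$ is popped. We identify $g\in\Gamma_M$ with $(g,\bot)$. Thus, for a configuration $(q,\sigma)$ of $M$, a run of $N$ from $(q,z,\sigma)$ continues $M$ and starts $A$ from $z$ with empty stacks. A bar, as in $\bar\sigma$, replaces all second components by $\bot$.

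### 4.2 Views

Let $\Omega=2^{Q\times\Delta}\times2^{Q\times P\times\Delta}$. We define successively finer right congruences $\equiv_{k+1},\dots,\equiv_0$ on $\Gamma^*$. The first separates the empty word from all others. Given $\equiv_{j+1}$ and a function $f:\Omega\times(\Gamma^*/{\equiv_{j+1}})\times\Gamma\to\Omega$, put
$$f^*(\omega,\epsilon)=\omega,\qquad f^*(\omega,wg)=f\bigl(f^*(\omega,w),[w]_{j+1},g\bigr).$$
Let $w\equiv_jw'$ if $w\equiv_{j+1}w'$ and $f^*(\omega,w)=f^*(\omega,w')$ for all $f$ and $\omega$. Each $\equiv_j$ is computed by a finite product of finite automata.

**Definition 10.** The **fine view** of a store consists of its active thread and the classes $[w_{l,j}]_j$ of all its segments. Its **view** is defined likewise, but records only $[w_{i,j}]_{j+1}$ for the active thread $i$. The view and fine view of a configuration also record its state.

If the active stack of $\sigma$ is nonempty, $\sigma^-$ denotes $\sigma$ without the top symbol of that stack.

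**Lemma 11.**

1. The view of $\sigma$ determines the fine view after an interruption in favour of a given thread.
2. The view of $\sigma$ determines the view of $\bar\sigma$.
3. Let $F$ map stores to $\Omega$. Suppose that $F(\sigma)$ is determined by the view of $\sigma$ when the active stack is empty, and otherwise by $F(\sigma^-)$, the view of $\sigma^-$ and the top symbol. Then $F(\sigma)$ is determined by the fine view of $\sigma$.
4. The set of words $u$ such that $\kappa_u$ has a given fine view is scoped.

*Proof.* (1) The interruption moves $w_{i,j}$ to position $j+1$, or discards it.

(2) We show that $w\equiv_jw'$ implies $\bar w\equiv_j\bar w'$, by downward induction on $j$. This is clear for $k+1$. Given $f$, the function $f'(\omega,[w]_{j+1},g)=f(\omega,[\bar w]_{j+1},\bar g)$ is well defined by the induction hypothesis, and $(f')^*(\omega,w)=f^*(\omega,\bar w)$.

(3) Take two stores with the same fine view, and rebuild their active stacks from empty, oldest segment first. The values of $F$ agree at the start. While segment $j$ is rebuilt, the view is a function of the $\equiv_{j+1}$-class of the restored prefix, and it is the same function for both stores. So both values evolve by the same $f^*$. They agree at the end of the segment by the definition of $\equiv_j$.

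(4) Simulate $M$, keeping the $\equiv_0$-classes of all segments in the state. Each pushed symbol records the previous class of its segment. The classes show which segments are empty, and hence which segment a return shortens. ∎

Let $x$ be the view of a configuration. A word is **local** at $x$ if all its calls and returns belong to the active thread and, unless the active stack is empty, every return is matched within the word.

The net effect on the store of a run on a local word is to append symbols to $w_{i,0}$. The possible runs, the appended symbols and the resulting views therefore depend only on $x$. For $M$, we write $x\cdot v$ for the resulting view. If $v$ is local at $x$ and $v'$ is local at $x\cdot v$, then $vv'$ is local at $x$.

A system can track the view along a local word by saving it at calls and restoring the store part at matching returns. The same holds for any finite datum computed symbol by symbol up the stack. This observation and Lemmas 3 and 11(4) show that the languages used below are scoped.

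### 4.3 Tables and countermodels

**Definition 12.** A **table** $\mathcal T$ is a set of pairs $(x,E)$, where $x$ is the view of a configuration of $M$ and $E\subseteq Q\times\Delta$. It determines the following, by induction on the height of the active stack.

- If the active stack of $\sigma$ is empty, then $E(\sigma)=\emptyset$. Otherwise $E(\sigma)$ consists of the pairs $(q,r)$ such that $r$ is a return of the active thread leading from $(q,\sigma)$ to a dead configuration.
- The **profile** of $(q,\sigma)$ is the pair of its view and $E(\sigma)$. The configuration is **dead** if its profile belongs to $\mathcal T$, and **alive** otherwise.

For $N$, put $E(\sigma)=E(\bar\sigma)$, and call $(q,z,\sigma)$ alive if $(q,\bar\sigma)$ is alive.

When the active stack is nonempty, $E(\sigma)$ is determined by $E(\sigma^-)$, the view of $\sigma^-$ and the top symbol; for $N$ this uses Lemma 11(2). So the fine view determines the profile, by Lemma 11(3). Also, the profile reached by $M$ on a local word $v$ depends only on $v$ and the starting profile $\rho$. We denote it by $\rho\cdot v$.

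A **completion** of a configuration of $N$ is an accepting run from it such that the configuration reached after each letter is alive. It is **interrupting** if it is nonempty and its first letter causes an interruption.

**Lemma 13.** Fix a table. Whether a configuration of $N$ has an interrupting completion depends only on its view. Whether it has a completion depends only on its fine view. Both properties are decidable, uniformly in the table.

*Proof.* Let $C_n$ be the set of configurations having a completion with at most $n$ interruptions. Let $Y_n$ be the set of those having an interrupting completion with at most $n$ interruptions. We show by induction that membership in $Y_n$ depends only on the view. This holds for $Y_0=\emptyset$. Assume it for $n$.

If the active stack of $\sigma$ is empty, put $R(\sigma)=\emptyset$. Otherwise let $R(\sigma)$ consist of the triples $(q,z,r)$ such that $r$ is a return of the active thread that can lead from $(q,z,\sigma)$ to an alive configuration in $C_n$.

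Cut a completion after its longest local prefix. This shows that a configuration with store $\sigma$ belongs to $C_n$ exactly when it has a run on a local word, alive after each letter, such that one of the following holds:

- (a) the run ends in a final state;
- (b) the run ends in $Y_n$;
- (c) the word is well-bracketed, and the run ends in a state $(q',z')$ with $(q',z',r)\in R(\sigma)$ for some $r$.

This condition depends only on the view, $E(\sigma)$ and $R(\sigma)$. Applying this fact at $\sigma^-$, we see that $F=(E,R)$ satisfies the hypothesis of Lemma 11(3). Hence the fine view determines $E$, $R$ and membership in $C_n$.

A configuration $\kappa$ belongs to $Y_{n+1}$ exactly when, for some inactive thread $l$, the configuration $\kappa^l$ obtained by interruption has a completion that begins with a call or return of $l$ and has at most $n$ interruptions. The description (a)–(c), with this restriction on the first letter, shows that this depends only on the fine view of $\kappa^l$. By Lemma 11(1), it depends only on the view of $\kappa$. This completes the induction. Taking unions over $n$ gives the first two claims.

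Conditions (a)–(c) are emptiness questions for scoped languages. Given $Y_n$, we can therefore compute $R(\sigma)$ by recursion on the active stack, and then compute $C_n$ and $Y_{n+1}$ on representatives of the finitely many fine views. Both sets depend only on $Y_n$. The increasing sequence $(Y_n)$ is thus constant from its first repetition on, and so is $(C_n)$. ∎

**Definition 14.** A table is **good** if:

- **(G1)** the initial configuration of $M$ is alive;
- **(G2)** every configuration of $M$ with a final state is dead;
- **(G3)** if $(q,\sigma)$ is alive and $z$ is open and has the type of $q$, then $(q,z,\sigma)$ has a completion.

By Lemma 13, goodness can be decided by checking one configuration of $M$ for each fine view.

**Lemma 15.** If there is a good table, then $\not\vDash\phi_0$.

*Proof.* Take as worlds the words $u$ with $\kappa_u$ alive. Put an $a$-edge from $u$ to $u(a,t)$ whenever both are worlds. An atom holds at $u$ if it belongs to the type of $u$.

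We show by induction that a formula of $\mathsf{Sub}$ holds at $u$ exactly when the type $t$ of $u$ satisfies it. Only the case $d=[\alpha]\psi$ needs an argument. Let $z=(d,s,t)$ with $s$ initial. By the induction hypothesis for $\psi$ and the tests of $\alpha$, the formula $d$ fails at $u$ exactly when some $v\in W_z$ has $uv'$ a world for every prefix $v'$ of $v$.

If $d\in t$, then $uv\in\mathsf{Bad}$ for all $v\in W_z$, so (G2) excludes such a word. If $d\notin t$, then (G3) provides one. Finally, the empty word is a world by (G1), and its type $t_0$ falsifies $\phi_0$. ∎

### 4.4 The table defined by derivability

Assume now that $\nvdash\neg\hat t_0$. For views $x,y$ of configurations of $M$, define these languages.

- $L_x$ consists of the words $u$ such that $\kappa_u$ has view $x$.
- $L_{x,y}$ consists of the words $v$ local at $x$ with $x\cdot v=y$.
- $\mathsf{Ex}(x,E)$ is empty if the active stack at $x$ is empty. Otherwise it consists of the words $vr$ such that $v$ is local and well-bracketed, $r$ is a return of the active thread, and $(q,r)\in E$ for the state $q$ of $x\cdot v$.

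Let $Z$ be a set of views of configurations of $N$. We define $\mathsf{Out}_Z(y)$ as the set of words $v_1v_2$ such that:

- $v_1$ is local at $y$, and $v_2$ begins with a call or return of an inactive thread;
- for some $z$, the system $N$ has an accepting run on $v_1v_2$ from $(q,z,\sigma)$ whose view after $v_1$ belongs to $Z$.

Here $(q,\sigma)$ is any configuration of $M$ with view $y$. The choice is immaterial, because $v_1$ is local, $M$ never blocks, and acceptance depends only on $A$. The language is accepted by simulating $A$ and tracking the view until the end of $v_1$.

Call $Z$ **refuted** if $\vdash\hat t_0\Rightarrow[L_y\,\mathsf{Out}_Z(y)]\bot$ for all $y$. The empty set is refuted, and $\mathsf{Out}_Z$ commutes with unions in $Z$. Since there are finitely many views, there is a greatest refuted set. From now on $Z$ denotes this set. Put
$$K_x=\bigcup_{y\text{ with final state}}L_{x,y}\ \cup\ \bigcup_yL_{x,y}\,\mathsf{Out}_Z(y),\qquad\theta_x=\hat t\wedge[K_x]\bot,$$
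where $t$ is the type of the state of $x$.

We have $L_xK_x\subseteq\mathsf{Bad}\cup\bigcup_yL_y\mathsf{Out}_Z(y)$ and $L_{x,y}K_y\subseteq K_x$. By (2), (F1) and (F2),
$$\vdash\hat t_0\Rightarrow[L_x]\theta_x,\qquad\vdash\theta_x\Rightarrow[L_{x,y}]\theta_y.\tag{3}$$
We use the table
$$\mathcal T=\{(x,E)\mid\ \vdash\theta_x\Rightarrow\langle\mathsf{Ex}(x,E)\rangle\top\}.$$
Let $D$ be the set of words $u$ with $\kappa_u$ dead. For a profile $\rho=(x,E)$, let $D_\rho$ be the set of words $v$ local at $x$ with $\rho\cdot v\in\mathcal T$.

**Lemma 16.**

1. $\vdash\hat t_0\Rightarrow[D]\bot$.
2. $\vdash\theta_x\wedge[\mathsf{Ex}(x,E)]\bot\Rightarrow[D_\rho]\bot$ for every profile $\rho=(x,E)$.

*Proof.* (1) For each $\tau=(y,E')\in\mathcal T$, let $\alpha_\tau$ consist of the words $u$ such that $\kappa_u$ has profile $\tau$, and let $\delta_\tau=\mathsf{Ex}(y,E')$. The $\alpha_\tau$ have union $D$. Each pair $(\alpha_\tau,\delta_\tau)$ is descending, and $\alpha_\tau\delta_\tau\subseteq D$ by Definition 12. By (3) and the definition of $\mathcal T$, we have $\vdash\hat t_0\Rightarrow[\alpha_\tau]\langle\delta_\tau\rangle\top$. Apply descent.

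(2) Let $H$ be the antecedent. For $\tau=(y,E')\in\mathcal T$, split the local words $v$ with $\rho\cdot v=\tau$ into the set $\alpha_\tau^+$ of those containing an unmatched call and the set $\alpha_\tau^0$ of the others. For either set $\alpha$, (3) gives
$$\vdash H\Rightarrow[\alpha]\langle\mathsf{Ex}(y,E')\rangle\top.$$

Pair $\alpha_\tau^+$ with $\mathsf{Ex}(y,E')$. This pair is descending. Its concatenation lies in $D_\rho$, because the last return matches a call within the word and leads to a dead configuration.

A word of $\alpha_\tau^0$ leaves the store unchanged. So, if this set is nonempty, then $E'=E$ and $\alpha_\tau^0\,\mathsf{Ex}(y,E)\subseteq\mathsf{Ex}(x,E)$. Hence $\vdash H\Rightarrow[\alpha_\tau^0]\bot$, and we pair $\alpha_\tau^0$ with $\varnothing$. Descent for all these pairs gives the claim. ∎

**Lemma 17.** Every configuration of $N$ whose view is outside $Z$ has an interrupting completion.

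*Proof.* By Lemma 13, the configurations without an interrupting completion are exactly those whose views lie in some set $Z'$. Let $u\in L_y$ and $v_1v_2\in\mathsf{Out}_{Z'}(y)$. Start the witnessing run at $\kappa_u$. Its part on $v_2$ is accepting and begins with an interruption, but is not a completion. Therefore some prefix of $uv_1v_2$ belongs to $D$.

Thus $L_y\mathsf{Out}_{Z'}(y)\subseteq D\Delta^*$. By Lemma 16(1), $Z'$ is refuted, so $Z'\subseteq Z$. ∎

**Lemma 18.** The table $\mathcal T$ is good.

*Proof.* If the empty word belonged to $D$, Lemma 16(1) would give $\vdash\neg\hat t_0$. This proves (G1). If the state of $x$ is final, then $K_x$ contains the empty word, so $\vdash\neg\theta_x$. This proves (G2).

We prove (G3) by induction on the height of the active stack. Let $(q,\sigma)$ be alive, with profile $\rho=(x,E)$. Let $z$ be open and have the type of $q$. Suppose that $(q,z,\sigma)$ has no completion. Let $B$ be the union of the languages $\Delta^*(a,t')W_{z'}$, over all labels $a$ and all non-open $z'$, where $t'$ is the type of $z'$. By (F2) and (F3), $\vdash[B]\bot$. We claim that
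$$W_z\subseteq D_\rho\Delta^*\ \cup\ K_x\ \cup\ \mathsf{Ex}(x,E)\Delta^*\ \cup\ B.\tag{4}$$

Take $v\in W_z\setminus D_\rho\Delta^*$ and an accepting run of $N$ on it from $(q,z,\sigma)$. Let $v_1$ be the longest local prefix of $v$. The run is alive throughout $v_1$, so $v\ne v_1$, as there is no completion. There are two possibilities for the next letter.

*It causes an interruption.* The view after $v_1$ belongs to $Z$, since otherwise Lemma 17 would extend the run on $v_1$ to a completion. Hence $v\in\mathsf{Out}_Z(x)\subseteq K_x$.

*It is a return $r$ popping the top symbol of $\sigma$.* After $v_1r$ the run is in a configuration $(q',z',\sigma^-)$, where $q'$ and $z'$ have the same type. If $(q',\sigma^-)$ is dead, then $v_1r\in\mathsf{Ex}(x,E)$. If it is alive, then $z'$ is not open, since otherwise the induction hypothesis would give a completion. The rest of $v$ lies in $W_{z'}$, so $v\in B$.

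This proves (4). By Lemma 16(2) and (F1),
$$\vdash\theta_x\wedge[\mathsf{Ex}(x,E)]\bot\Rightarrow[W_z]\bot.$$
Since $z$ is open, (F3) gives $\vdash\theta_x\Rightarrow\neg[W_z]\bot$. Hence $(x,E)\in\mathcal T$, contradicting that $(q,\sigma)$ is alive. ∎

*Proof of Theorem 9.* Soundness is Lemma 7. Suppose $\nvdash\phi_0$. Propositionally, $\neg\phi_0$ is equivalent to the disjunction of the $\hat t$ over the types falsifying $\phi_0$. So one such type $t_0$ has $\nvdash\neg\hat t_0$. Lemmas 18 and 15 give $\not\vDash\phi_0$.

It follows that $\phi_0$ is invalid exactly when some type falsifying it admits a good table. There are finitely many types. For each of them, the monitor and its finitely many tables can be computed, and goodness is decidable. ∎

## 5 Concurrency under bounded scope

### 5.1 Parallel composition of recursive threads

Take $m$ visibly pushdown threads with disjoint calls and returns. Compose them by interleaving, with handshakes on internal actions as in CCS, or with shared variables of finite range. The result is an ordinary multi-stack automaton.

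Its $k$-bounded traces form a scoped language. Indeed, a system can remember whether each untruncated stack is empty, and block when it reads $\bot$ although that stack is not empty. Theorem 9 therefore applies to these compositions, restricted to $k$-bounded runs, and to their regular combinations. Internal actions interleave without restriction, because they cause no interruption. Runs with at most $k$ context switches in total are a special case.

The bound cannot be removed. By [4], validity would then be $\Pi^1_1$-hard for two threads, so no sound calculus with recursively enumerable theorems could be complete.

### 5.2 Descent is independent

**Proposition 19.** Let $m\ge2$, and let $\mathbb L$ contain $c_1,r_1,c_2,r_2$. The valid formula (1) is not derivable from PDL and inclusion.

*Proof.* Work in a nonprincipal ultrapower of the standard universe, with nonstandard integers $n,h$. Let $T$ be the internal tree of all prefixes of the words $c_2^nc_1^hr_2^ir_1^j$, where $i,j$ range over the internal natural numbers. Let $p$ hold exactly at the words of this form. Obtain $T_0$ by deleting the worlds with $i=n$ and $j$ nonstandard. The set $T_0$ is closed under prefixes. Call the proper prefixes of $c_2^n$ *early*.

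Evaluate boxes in $T_0$ over internal executions ending in $T_0$. We show by induction that:

- every truth set is the restriction to $T_0$ of an internal set, which gives meaning to tests along internal executions;
- at worlds that are not early, truth agrees with internal truth in $T$.

Only a formula $[\gamma]\psi$ needs an argument. Fix a system for $\gamma$.

Consider an execution from a world that is not early to a deleted world. In $T$, all $p$-worlds with $j=0$ have isomorphic subtrees, as do all those with $j>0$. If the execution contains the whole factor $r_2^n$, the system repeats a configuration on that factor, since the stack of thread 2 is empty. Cutting out this loop gives $i<n$. Otherwise the execution contains no call, and cutting out loops makes $j$ standard and positive. In both cases we obtain an execution ending in $T_0$ at a world with the same truth values in $T$. So truth in $T_0$ and in $T$ agree.

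For early worlds, the existence of a counterexample ending outside the branch $i=n$ is an internal condition. An execution ending on that branch reads $c_2^{n'}c_1^hr_2^nr_1^j$. A run on it consists of a partial run on the first and third factors and one on the second and fourth. They use different stacks, and need only agree on three boundary states. Consider the triples for which the latter partial run can accept, with standard $j$, at a world falsifying $\psi$. They form a finite set independent of $n'$. The existence of a counterexample is therefore a finite disjunction of internal conditions on $n'$. This completes the induction.

The axioms of PDL and inclusion hold in $T_0$, by transfer and closure under prefixes. Modus ponens and necessitation preserve truth throughout $T_0$. So does loop invariance, by internal induction along an execution. At the root, the antecedent of (1) holds. Its consequent fails, because $c_2^nc_1^hr_2^nr_1^h$ was deleted. ∎

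### 5.3 A lower bound

Atig, Bouajjani, Narayan Kumar and Saivasan [2] prove that the following problem is not elementary. Given a multi-pushdown system, a bound $k$, and a formula built from control states, Boolean connectives, $\mathsf{EX}$ and $\mathsf{EF}$, decide whether the formula holds initially in the graph of runs with at most $k$ context switches.

**Proposition 20.** When $\mathbb L$, $m$ and $k$ are part of the input, validity is not elementary.

*Proof.* Take the transitions of the given system as labels, with pushes as calls and pops as returns. No symbol is discarded within $k$ context switches. By keeping the top symbols and the number of switches in the state, we construct in exponential time three kinds of programs. The program $U_a$ accepts the legal runs that can be extended by $a$, the program $V_a$ accepts those that cannot, and $S_q$ accepts those ending in control state $q$. Put
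$$\chi=\bigwedge_a\bigl([U_a]\langle a\rangle\top\wedge[V_a][a]\bot\bigr)\wedge\bigwedge_q[S_q]\Bigl(q\wedge\bigwedge_{q'\ne q}\neg q'\Bigr).$$
The graph of runs satisfies $\chi$ initially. Every pointed model of $\chi$ is bisimilar to it, by relating points reached by the same word. Translate $\mathsf{EX}$ as $\langle\mathbb L\rangle$ and $\mathsf{EF}$ as $\langle\mathbb L^*\rangle$. The given formula holds exactly when its translation $\phi$ satisfies $\vDash\chi\Rightarrow\phi$. ∎

## 6 Conclusion

Unfolding does not axiomatize OPDL. For a fixed number of recursive threads with finite shared state, visible calls and returns, and bounded scope, the axioms of PDL become complete once inclusion and descent are added, and validity is decidable. With two threads, even complete knowledge of trace inclusion does not replace descent.

Three questions remain open here. Our axioms delegate trace inclusion to a decision procedure, and we have not derived inclusion from local laws about transitions. We have not given a cut-free sequent calculus. Finally, we have not determined the exact complexity of validity for fixed $m$ and $k$.
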